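# The Cost of Contaminated Transitions in Discretely Observed Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each transition of a Markov process is replaced, with probability $\epsilon$, by a draw from an arbitrary distribution depending on the past. Such an outlier spoils one observation and also decides where the process continues from. We determine how much can still be learned from the data. For any two transition kernels, the number of observations needed to separate them is governed by an explicit exit time, with no ergodicity assumption. For Gaussian vector autoregressions with arbitrary roots, this number is exponential in the number needed without contamination. For the AR(1) model we find the exact exponent, uniformly over stationary, unit and explosive roots. The best attainable errors in these three regimes are of order $(\log n)^{-1/2}$, $(\log n)^{-1}$ and a power of $n$, and we identify the two constants and the power. Finally, for small $\epsilon$, the minimum density power divergence estimator of the AR(1) coefficient $\theta$ is consistent under every such contamination if and only if $(1-\epsilon)|\theta|\ge1$. When it is consistent, it attains the optimal power.

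***Keywords –*** Markov Process; Robust Estimation; Sample Complexity; Density Power Divergence; Autoregressive Process; Unit Root.

## 1 Introduction

For independent and identically distributed (IID) data, the effect of a fixed proportion of outliers is well understood. Nearby parameter values produce overlapping contamination neighbourhoods, so every estimator has a bias that no amount of data removes. In a Markov process, the information in a transition depends on the state it starts from, and the outliers influence which states are visited. We study this interaction in the following set-up.

Let $P_\theta$ be a family of transition kernels on a state space $\mathcal X$, with jointly measurable densities $f_\theta(y|x)$. The process is observed at equally spaced time stamps.

**Definition 1.1 (Contaminated Markov process).** The class $\mathcal P_\epsilon(\theta)$ consists of all laws of $X_0,X_1,\dots$ under which
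$$X_i\mid X_0,\dots,X_{i-1}\ \sim\ (1-\epsilon)P_\theta(X_{i-1},\cdot)+\epsilon\,Q_i(X_0,\dots,X_{i-1};\cdot)$$
for some kernels $Q_i$. The law of $X_0$ is arbitrary.

**Definition 1.2 (Sample complexity).** $N_\epsilon=N_\epsilon(\theta_0,\theta_1)$ is the least $n$ for which some test based on $X_0,\dots,X_n$ has error probability at most $1/4$ under every law in $\mathcal P_\epsilon(\theta_0)$ and every law in $\mathcal P_\epsilon(\theta_1)$.

### 1.1 Motivation: Outliers That Steer the Process

Hore and Ghosh (2022) extend the minimum density power divergence estimator (MDPDE) of Basu et al. (1998) to Markov processes. Their simulation for the AR(1) model $P_\theta(x,\cdot)=\mathcal N(\theta x,1)$ is an instance of Definition 1.1, with $Q_i=\mathcal N(25,1.3)$. They leave the theoretical robustness of the Markov case open. It is natural to ask which contamination is the worst, what any procedure can achieve against it, and whether the MDPDE does as well.

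Two nearby values of $\theta$ predict very different transitions when $|x|$ is large. A distant outlier therefore leads to informative observations. A more harmful outlier sends the process back to zero. Put
$$\lambda=-\log(1-\epsilon).$$
The longest run without an outlier has length about $\lambda^{-1}\log n$, so even an explosive process has little time to grow. This suggests that $\log n$ takes over the role of the sample size. Our results confirm this, as Table 1.1 shows.

**Table 1.1:** Best attainable error for the AR(1) coefficient.

| Root | $\epsilon=0$ (classical) | fixed $0<\epsilon<1/2$ |
|---|---|---|
| stationary | $n^{-1/2}$ | $(\log n)^{-1/2}$ |
| unit | $n^{-1}$ | $(\log n)^{-1}$ |
| explosive | $\lvert\theta\rvert^{-n}$ | $\lvert\theta\rvert^{-(1+o(1))\lambda^{-1}\log n}$ |

### 1.2 Literature Survey

Contamination neighbourhoods, and tests between them, are due to Huber (1964, 1965). Chen, Gao and Ren (2018) use their overlap for minimax lower bounds, and Vallinayagam, Pensia and Jog (2026) study the sample complexity of IID robust testing. For Markov chains, robust tests go back to Birgé (1983). Fauß, Zoubir and Poor (2020) characterize least favourable distributions implicitly for sequential tests. The classical rates in Table 1.1 can be found in White (1958) and Anderson (1959).

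The innovation outliers of Denby and Martin (1979) are independent of the past, so they cannot reset the process. Kim and Lavaei (2026) allow attacks that depend on the past and occur at Bernoulli times, but their system is stable and has no noise between attacks. Ruwanpathirana and Tyagi (2026) corrupt the recorded states of a stable system. Their error bound does not vanish for a fixed proportion of outliers.

The closest work is that of Diakonikolas, Gao, Kane, Pensia and Xie (2026). They consider regression with clean IID Gaussian covariates and contaminated conditional laws of the response. For fixed small $\epsilon$ and fixed dimension, they obtain the minimax rate $(\log n)^{-1/2}$. The idea that large covariates restore consistency is theirs, and the first row of Table 1.1 is the autoregressive analogue of their rate. In our problem the contamination also controls the future covariates. This feedback is the subject of our general theorem, and it produces the other two rows.

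### 1.3 Our Contributions

We associate with two kernels a *hiding time*, which measures how long contamination can keep the two models exactly indistinguishable. Theorem 3.1 shows that it determines the sample complexity, up to an arbitrarily small change in $\epsilon$.

We then treat two special cases. For Gaussian vector autoregressions of fixed dimension, Theorem 3.4 gives $\log N_\epsilon\asymp N_0$, uniformly over all pairs of coefficient matrices. For the AR(1) model, Theorem 3.6 gives the exact asymptotics of $\log N_\epsilon$, and Theorem 3.7 gives a confidence set that attains the resulting boundary. Theorem 4.1 establishes the consistency threshold of the MDPDE. The longer proofs and the proofs of the lemmas are in the appendices.

## 2 The Hiding Time for a Pair of Markov Models

Fix $\theta_0,\theta_1$, and write $P_j,f_j$ for $P_{\theta_j},f_{\theta_j}$. For a kernel $K$, we write $KV(x)=\int V(y)K(x,dy)$ and $Kw(x)=\int w(x,y)K(x,dy)$.

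A transition law is compatible with both models exactly when it dominates
$$M(x,dy)=(1-\epsilon)\max\{f_0(y|x),f_1(y|x)\}\,dy .$$
Such a law exists exactly when $x$ belongs to
$$D=\{x:M1(x)\le1\}.$$
On $D$, the remaining mass $1-M1(x)$ can be placed anywhere. Placing it at a fixed state $z$ gives the *restart kernel*
$$K_z(x,\cdot)=M(x,\cdot)+(1-M1(x))\,\delta_z,\qquad x\in D.$$

**Definition 2.1 (Hiding time).** Let $\tau=\min\{i\ge0:X_i\notin D\}$. The hiding time is $T_\epsilon=\sup_zE_z\tau$, where under $E_z$ the chain starts at $z$ and has kernel $K_z$.

Put $M_D(x,\cdot)=\mathbf 1_D(x)M(x,\cdot)$ and
$$g=\sum_{k\ge0}M_D^k\mathbf 1_D,\qquad h=\sum_{k\ge0}M_D^k\mathbf 1_{D^c}.$$
Consider the chain that moves by $M$ and is killed with the remaining probability. Then $g$ is the expected number of steps until it is killed or leaves $D$, and $h$ is the probability that it leaves $D$ first. The restart chain repeats independent copies of this experiment, so Wald's identity gives
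$$T_\epsilon=\sup_z g(z)/h(z).\tag{2.1}$$
The ratio is infinite if $g(z)=\infty$ or $h(z)=0$. Similar ratios appear in the restart problem of Katehakis and Veinott (1987).

**An Example (IID increments).** If $f_\theta(y|x)=f_\theta(y-x)$, then $M1$ is constant. Hence $T_\epsilon=\infty$ when the two contamination neighbourhoods overlap, and $T_\epsilon=0$ otherwise. This is Huber's criterion. $\square$

**An Example (Gaussian autoregression).** Let $P_j(x,\cdot)=\mathcal N(A_jx,I_d)$ and $\Delta=A_1-A_0$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Then $M1(x)=2(1-\epsilon)\Phi(|\Delta x|/2)$. For $0<\epsilon<1/2$,
$$D=\{x:|\Delta x|\le2b\},\qquad b=\Phi^{-1}\Big(\frac1{2(1-\epsilon)}\Big).\tag{2.2}$$
For $\epsilon\ge1/2$, the set $D$ is the whole space and $T_\epsilon=\infty$. $\square$

## 3 Sample Complexity and Asymptotic Results

### 3.1 A General Formulation: Main Theorem

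The following result needs no stationarity, mixing or smoothness.

**Theorem 3.1 (Main Result).** *Consider any two kernels, and let $0\le\epsilon<\epsilon'<1$.*

1. *If $\beta>n/T_\epsilon$, there are laws in $\mathcal P_\epsilon(\theta_0)$ and $\mathcal P_\epsilon(\theta_1)$ under which the distributions of $(X_0,\dots,X_n)$ have total variation distance less than $\beta$.*
2. *We have*
$$\frac{T_\epsilon}{2}\ \le\ N_\epsilon\ \le\ \frac{14\max(1,T_{\epsilon'})}{(\epsilon'-\epsilon)^2}.$$

Thus, up to the change from $\epsilon$ to $\epsilon'$, no contamination does much better than imitating the rival model and spending the remaining probability on restarts at one state.

### 3.2 Proof of Theorem 3.1

Put $\gamma=\epsilon'-\epsilon$. For a function $w$ with $0\le w\le4/\gamma$, define
$$S_n(\theta,w)=\sum_{i=1}^n\Big[\big(1-\epsilon-\tfrac\gamma2\big)P_\theta w(X_{i-1})-w(X_{i-1},X_i)\Big].$$
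This statistic is large when the data contain too few of the transitions that $P_\theta$ predicts. The following lemma is an exponential supermartingale bound, of the kind used for contaminated data by Wang and Ramdas (2023).

**Lemma 3.2.** *Under every law in $\mathcal P_\epsilon(\theta)$, $\ P(S_n(\theta,w)\ge y)\le e^{-\gamma^2y/4}$.*

**Proof of Part 1.** Choose $z$ with $E_z\tau>n/\beta$. Suppose the $K_z$ chain had $P(\tau<n)\ge\beta$ from every starting state. The Markov property would give $P(\tau\ge jn)\le(1-\beta)^j$, and hence $E_z\tau\le n/\beta$. So $P(\tau<n)<\beta$ from some state $x$.

For $j=0,1$, start at $x$, and use $K_z$ on $D$ and $P_j$ off $D$. Since $K_z\ge(1-\epsilon)P_j$, this law is in $\mathcal P_\epsilon(\theta_j)$. The two distributions of $(X_0,\dots,X_n)$ coincide on $\{\tau\ge n\}$, which proves the claim.

**Proof of Part 2.** The lower bound is Part 1 with $\beta=1/2$.

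For the upper bound, let $M,D,g,h$ refer to level $\epsilon'$, and take any finite $t\ge\max(1,T_{\epsilon'})$. By (2.1), the function $U=h-g/t$ has values in $[0,1]$. On $D$ we have $h=Mh$ and $g=1+Mg$, so
$$MU=U+1/t\quad\text{on }D.$$
Define
$$w(x,y)=\begin{cases}U(y),&x\in D,\\ 4/\gamma,&x\notin D,\end{cases}\qquad w_0=w\,\mathbf 1\{f_0\ge f_1\},\qquad w_1=w\,\mathbf 1\{f_0<f_1\}.\tag{3.1}$$
Then $w_0+w_1=w$ and $(1-\epsilon')(P_0w_0+P_1w_1)=Mw$. Hence a transition from $x$ to $y$ contributes at least
$$(1+\gamma/2)Mw(x)-w(x,y)$$
to $S_n(\theta_0,w_0)+S_n(\theta_1,w_1)$.

For $x\in D$, this is at least $U(x)-U(y)+1/t$. For $x\notin D$, we have $M1(x)>1$, so the contribution is at least $2\ge U(x)-U(y)+1/t$. Summing, every sequence of observations satisfies
$$S_n(\theta_0,w_0)+S_n(\theta_1,w_1)\ge n/t-1.\tag{3.2}$$

Reject $\theta_0$ when $S_n(\theta_0,w_0)\ge(n/t-1)/2$. By (3.2) and Lemma 3.2, both error probabilities are at most $\exp\{-\gamma^2(n/t-1)/8\}$. This is at most $1/4$ for $n=\lceil t(1+8\gamma^{-2}\log4)\rceil\le14t/\gamma^2$. $\square$

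To apply the theorem we need bounds on the hiding time. The first two below are standard drift arguments (Meyn and Tweedie, 1993).

**Lemma 3.3.** *Let $\kappa\ge0$.*

(a) *Let $D'\subseteq D$, and let $V\ge0$ equal $1$ at some state. If $MV\le V+\kappa$ on $D'$ and $V\ge v$ off $D'$, then $T_\epsilon\ge(v-1)/(\kappa+1)$.*

(b) *If $0\le V\le v$, $\kappa>0$, and $MV\ge V+\kappa$ on $D$, then $T_\epsilon\le v/\kappa$.*

(c) *If, for some $j$ and $k\ge1$, $P_j^k(x,D^c)\ge p>0$ for all $x$, then $T_\epsilon\le k(1-\epsilon)^{-k}/p$.*

### 3.3 Special Case I: Gaussian Vector Autoregressions

Let $P_j(x,\cdot)=\mathcal N(A_jx,I_d)$. The matrices may have any combination of stable, unit and explosive roots, with any Jordan structure.

**Theorem 3.4 (Exponential cost of contamination).** *For $0<\epsilon<1/2$ there are $c,C>0$, depending only on $\epsilon$, such that for all $d$ and all $A_0\ne A_1$,*
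$$\exp(cN_0)\le N_\epsilon\le\exp(C\,d\,N_0).$$

The factor $d$ cannot be removed. Take $A_0=0$ and $A_1=b(\sqrt d+b)^{-1}I_d$. By (A.1) below, $N_0$ is bounded in $d$. Here $D=\{|x|\le2\sqrt d+2b\}$. With $\xi\sim\mathcal N(0,I_d)$, each step of the chain restarted at $0$ leaves $D$ with probability at most $2P(|\xi|>2\sqrt d)\le2e^{-d/2}$. Hence $N_\epsilon\ge e^{d/2}/4$.

### 3.4 Special Case II: The AR(1) Process

Let $P_\theta(x,\cdot)=\mathcal N(\theta x,1)$, and fix $0<\epsilon<1/2$. Define
$$\begin{aligned}\Lambda(u,s)&=\log\Big\{(1-\epsilon)\int e^{sz}\phi(|z|-u)\,dz\Big\}\\&=-\lambda+\frac{s^2}2+\log\{e^{su}\Phi(u+s)+e^{-su}\Phi(u-s)\}.\end{aligned}$$
For $\zeta\in\mathbb R$ and $0\le u\le b$, let $s_\zeta(u)$ be the largest root $s$ of
$$\Lambda(u,s)+\zeta us=0,$$
and put $G(\zeta)=\int_0^bs_\zeta(u)\,du$.

**Lemma 3.5.** *The function $s_\zeta(u)$ is jointly continuous, and it is positive for $u<b$. Thus $G$ is continuous and positive. Moreover, $G(\zeta)\sim b^2|\zeta|$ as $\zeta\to-\infty$, and $G(\zeta)\sim\lambda\zeta^{-1}\log\zeta$ as $\zeta\to\infty$.*

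For a pair $\theta_0=\vartheta-r$ and $\theta_1=\vartheta+r$ with $r>0$, set
$$I(\theta_0,\theta_1)=\frac1r\,G\Big(\frac{a(\vartheta)}r\Big),\qquad a(\vartheta)=\begin{cases}(\vartheta^2-1)/2,&|\vartheta|\le1,\\ \log|\vartheta|,&|\vartheta|\ge1.\end{cases}$$

**Theorem 3.6 (Exact exponent).** *As $r\to0$, uniformly for $\vartheta$ in any bounded set,*
$$\log N_\epsilon(\theta_0,\theta_1)\sim\log T_\epsilon(\theta_0,\theta_1)\sim I(\theta_0,\theta_1).$$

Because the convergence is uniform, the formula covers roots that approach $\pm1$ at any speed and from either side. A single procedure attains this boundary for all pairs at once.

**Theorem 3.7 (An optimal confidence set).** *Let $\Theta$ be a compact interval. There are closed sets $\widehat C_n\subseteq\Theta$, computed from $X_0,\dots,X_n$, with the following properties.*

1. *$P(\theta\in\widehat C_n)\to1$, uniformly over $\theta\in\Theta$ and over $\mathcal P_\epsilon(\theta)$.*
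2. *For each $\eta>0$ and all large $n$, whatever the data, any $\theta_0<\theta_1$ in $\widehat C_n$ satisfy $I(\theta_0,\theta_1)\ge(1-\eta)\log n$.*

*Conversely, for any sequence of pairs in $\Theta$ with $I(\theta_0,\theta_1)\ge(1+\eta)\log n$, there are contaminations under which the total variation distance between the two laws of the data tends to zero.*

**Corollary 3.8 (Estimation).** *Let $\widetilde\theta_n$ be the midpoint of the convex hull of $\widehat C_n$ (arbitrary if $\widehat C_n$ is empty). Fix $\theta$ in the interior of $\Theta$. The following hold with probability tending to one, uniformly over $\mathcal P_\epsilon(\theta)$.*

1. *If $|\theta|<1$, then*
$$|\widetilde\theta_n-\theta|\le(1+o(1))\,b\sqrt{\frac{1-\theta^2}{2\log n}}.$$
2. *If $\theta=1$ (and symmetrically if $\theta=-1$), then*
$$\widehat C_n\subseteq\Big[1-\frac{2G(-1)+o(1)}{\log n},\ 1+\frac{2G(1)+o(1)}{\log n}\Big].$$
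3. *If $|\theta|>1$, then $|\widetilde\theta_n-\theta|\le n^{-\lambda^{-1}\log|\theta|+o(1)}$.*

*No estimator improves the constant in 1, or the exponent in 3, uniformly over a neighbourhood of $\theta$. In 2, for $0<\eta<1$, no test consistently separates $1$ from $1+2(1-\eta)G(1)/\log n$, or from $1-2(1-\eta)G(-1)/\log n$.*

## 4 The MDPDE under Contaminated Transitions

Fix a tuning parameter $\alpha>0$ and a compact interval $\Theta$. In the AR(1) model of Section 3.4, the objective function of Hore and Ghosh is an increasing affine function of
$$\sum_{i=1}^n\rho(X_i-\theta X_{i-1}),\qquad\rho(z)=1-e^{-\alpha z^2/2}.$$
Let $\widehat\theta_n$ be any global minimizer over $\Theta$.

**Theorem 4.1 (Consistency threshold).** *Let $\theta$ be in the interior of $\Theta$, and let $0<\epsilon<1/2$.*

1. *If $(1-\epsilon)|\theta|<1$, there is a stationary law in $\mathcal P_\epsilon(\theta)$ under which $\liminf_n|\widehat\theta_n-\theta|>0$ almost surely.*
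2. *There is $\epsilon_0>0$, depending only on $\alpha$, such that if $\epsilon\le\epsilon_0$ and $(1-\epsilon)|\theta|\ge1$, then*
$$|\widehat\theta_n-\theta|\le\Big(\frac{\log^4n}{n}\Big)^{\lambda^{-1}\log|\theta|}$$
*with probability tending to one, uniformly over $\mathcal P_\epsilon(\theta)$.*

The threshold has a simple explanation. For $|\theta|>1$, put $q=\lambda/\log|\theta|$. However the outliers are chosen, the process spends a fraction of time of order at least $|\delta|^q$ beyond the level $1/|\delta|$. There the wrong value $\theta+\delta$ fits badly. Outliers at moderate states can favour $\theta+\delta$ by an amount of order $\epsilon|\delta|$ per observation. The first effect dominates when $q\le1$ and $\epsilon$ is small.

Above the threshold, the MDPDE attains the optimal exponent of Corollary 3.8 without knowing $\epsilon$. In contrast, for $(1-\epsilon)^{-1/2}<|\theta|<(1-\epsilon)^{-1}$ it can be inconsistent, although estimation faster than $n^{-1/2}$ is possible.

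## 5 Conclusion

Under contamination of transitions, the difficulty of separating two Markov models is the time for which the outliers can keep the process away from informative states. For Gaussian autoregressions, this makes the required sample size exponentially larger, while consistent estimation of the AR(1) coefficient remains possible for every $\epsilon<1/2$.

Some limitations remain. The confidence set uses the contamination level and the innovation variance, and it is not designed to be computationally efficient. Theorem 3.4 concerns testing only. The positive half of Theorem 4.1 is proved for small $\epsilon$, and we do not know the largest admissible $\epsilon_0$.

## Appendix A: Proofs of Additional Theorems and Corollaries

### A.1 Proof of Theorem 3.4

For the uncontaminated chain $X_i=A_0X_{i-1}+\xi_i$ started at $0$, put
$$\nu_k=E|\Delta X_k|^2=\sum_{j=0}^{k-1}\|\Delta A_0^j\|_F^2,\qquad k_*=\min\{k\ge1:k\nu_k\ge1\}.$$

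**Step 1: the uncontaminated problem.** We show that, for an absolute constant $C$,
$$k_*\le N_0\le Ck_*.\tag{A.1}$$
From $X_0=0$, the Kullback–Leibler divergence after $n<k_*$ steps is $\frac12\sum_{i<n}\nu_i<\frac12$. By Pinsker's inequality, the total variation distance is less than $1/2$. This gives the lower bound.

For the upper bound, let $J=\sum_{i=0}^{2k_*-1}|\Delta X_i|^2$. From $X_0=0$, this is the squared norm of a centred Gaussian vector, so $EJ^2\le3(EJ)^2$. Also $EJ\ge1$. The Paley–Zygmund inequality gives $P(J>1/2)\ge1/12$. The same bound holds from any starting state, because translating a centred Gaussian vector cannot increase the probability of a centred ball (Anderson, 1955).

The likelihood ratio of $2k_*$ steps is $L=e^{Z-J/2}$, where $Z=\sum_{i=1}^{2k_*}\langle\Delta X_{i-1},\xi_i\rangle$. Since $Ee^{sZ-s^2J/2}=1$ for every $s$, Hölder's inequality gives
$$E\sqrt L\le\big(Ee^{3Z/4-9J/32}\big)^{2/3}\big(Ee^{-3J/16}\big)^{1/3}\le\Big(\frac{11+e^{-3/32}}{12}\Big)^{1/3}<1.$$
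By the Markov property, these bounds multiply over successive blocks. Both errors of the likelihood ratio test are at most the product, which proves (A.1).

**Step 2: the upper bound.** Take $\epsilon'=\epsilon/2+1/4$, and let $b'$ be the corresponding constant in (2.2). From any starting state, some unit projection of $\Delta X_{k_*}$ is normal with variance at least $1/(dk_*)$. Hence
$$P(|\Delta X_{k_*}|>2b')\ge\Phi(-2b'\sqrt{dk_*})\ge e^{-Cdk_*}.$$
Lemma 3.3(c) and Theorem 3.1 give $\log N_\epsilon\le Cdk_*$.

**Step 3: the lower bound.** Put $\varrho=1-\epsilon/2$ and $\ell(x,y)=(1-\epsilon)\max\{1,f_1(y|x)/f_0(y|x)\}$. The quantity $P_0(\ell^2)(x)$ depends only on $\epsilon$ and $|\Delta x|$, and it tends to $(1-\epsilon)^2$ as $|\Delta x|\to0$. Choose $\eta=\eta(\epsilon)>0$ such that it is at most $\varrho^2$ on $D'=\{|\Delta x|\le\eta\}$. Then $M1=P_0\ell\le\varrho$ on $D'$, so $D'\subseteq D$.

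The killed chain started at $0$ first leaves $D'$ at step $j$ with probability
$$E\Big[\mathbf 1\{X_j\notin D'\}\prod_{i=1}^j\ell(X_{i-1},X_i)\mathbf 1_{D'}(X_{i-1})\Big]\le\varrho^j\,P(|\Delta X_j|>\eta)^{1/2}.$$
Here $E$ and $P$ refer to the uncontaminated $P_0$ chain, and we used the Cauchy–Schwarz inequality.

The variable $|\Delta X_j|^2/\nu_j$ is a convex combination of $\chi_1^2$ variables, so $E\exp\{|\Delta X_j|^2/(4\nu_j)\}\le\sqrt2$. For $1\le j<k_*$ we have $\nu_j<1/(k_*-1)$. Therefore
$$h(0)\le\sum_{1\le j<k_*}2^{1/4}\varrho^je^{-\eta^2(k_*-1)/8}+\sum_{j\ge k_*}\varrho^j\le Ce^{-ck_*}.$$
Since $g(0)\ge1$, equation (2.1) and Theorem 3.1 give $N_\epsilon\ge e^{ck_*}/(2C)$. Also $N_\epsilon\ge2$, because the two kernels agree at $0$. Together these give $\log N_\epsilon\ge c'k_*$, and (A.1) completes the proof. $\square$

### A.2 Proof of Theorem 3.6

We prove the following slightly stronger statement, where $I$ is always computed at level $\epsilon$. Along any sequence with $r\to0$, $\vartheta$ bounded and $\epsilon'\to\epsilon$,
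$$\log T_{\epsilon'}\sim I\qquad\text{and}\qquad\log(1/r)=O(I).\tag{A.2}$$
The theorem then follows from Theorem 3.1, using (A.2) with $\epsilon'=\epsilon$ and with $\epsilon'=\epsilon+1/I$.

Let $M$ and $D=[-R,R]$ refer to level $\epsilon'$, so that $rR\to b$. The functions $g,h$ are even and do not change when $\vartheta$ changes sign. We may therefore assume $\vartheta\ge0$. For $x\ge0$,
$$MV(x)=(1-\epsilon')\int V(\vartheta x+z)\,\phi(|z|-rx)\,dz,\tag{A.3}$$
and $MV$ is even when $V$ is even. The $k$-step variance under $P_1$ is at least $\sigma_k^2=\sum_{j=0}^{k-1}\vartheta^{2j}$. So Lemma 3.3(c) gives
$$\log T_{\epsilon'}\le\log k+(\lambda+o(1))k-\log\Phi(-R/\sigma_k).\tag{A.4}$$

Write $a=a(\vartheta)$ and $\zeta=a/r$. By passing to subsequences, it is enough to treat three cases. In each, $\eta>0$ is small and fixed, and is sent to zero at the end.

**Case 1: $\zeta\to-\infty$.** Put $\omega=1-\vartheta^2$, so that $r=o(\omega)$. By Lemma 3.5, $I\sim\omega R^2/2$. In particular $1/\omega=o(R)$ and $R=o(I)$. For $k=\lceil R\rceil$ we have $\sigma_k^2\sim1/\omega$, and (A.4) gives $\log T_{\epsilon'}\le(1+o(1))I$.

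For the lower bound, take $V(x)=e^{\beta x^2/2}$ with $\beta=(1-\eta)\omega$. Then $1-\beta=\vartheta^2+\eta\omega\in[\eta,1]$. Since $r=o(\omega)$, eventually $\theta_j^2/(1-\beta)\le1-\eta\omega/2$ for $j=0,1$. Using $M\le P_0+P_1$,
$$MV(x)\le\sum_{j=0}^1\frac{1}{\sqrt{1-\beta}}\exp\Big\{\frac{\beta\theta_j^2x^2}{2(1-\beta)}\Big\}\le\frac2{\sqrt\eta}\,e^{-\eta\beta\omega x^2/4}\,V(x).$$
Thus $MV\le V$ for $|x|\ge C_\eta/\omega$, and $MV\le e^{O(1/\omega)}=e^{o(I)}$ elsewhere. Lemma 3.3(a) with $D'=D$ gives $\log T_{\epsilon'}\ge(1-\eta-o(1))I$.

**Case 2: $\zeta\to\zeta_*\in\mathbb R$.** Now $\vartheta=1+(\zeta_*+o(1))r$ and $I\sim G(\zeta_*)/r$. Put $F(u,s)=\Lambda(u,s)+\zeta_*us$.

Take a continuous $\psi\ge0$ on $[0,b]$. Extend it as a constant to the right of $b$, and then as an even function. Define
$$V_\psi(x)=\exp\int_0^x\psi(ry)\,dy,\qquad V(x)=V_\psi(|x|)\ge\max\{1,V_\psi(x)\}.$$
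For $0\le x\le R$ and $u=rx$,
$$\log\frac{V_\psi(\vartheta x+z)}{V_\psi(x)}=\psi(u)(\zeta_*u+z)+o(1),$$
uniformly in $x$ and in bounded $z$. The left side is at most $C(1+|z|)$ in absolute value, and this bound also holds with $V$ in place of $V_\psi$. By (A.3) and dominated convergence, uniformly in $0\le x\le R$,
$$MV_\psi(x)/V_\psi(x)=e^{F(u,\psi(u))}+o(1).\tag{A.5}$$
The same formula holds for $V$ when $u\ge\eta$, since then $\vartheta x+z>0$ eventually for bounded $z$.

For the upper bound, take $\psi=s_{\zeta_*}+\eta$. Then $F(u,\psi(u))$ is eventually bounded below by a positive constant on $[0,rR]$. Hence there are constants $\kappa,L>0$ such that the ratio in (A.5) eventually exceeds $1+\kappa$, even when the integral (A.3) is restricted to $|z|\le L$.

Put $R'=\max(1,\vartheta)R+L=R+O(1)$ and $\bar V=\min\{V,V(R')\}$. Then $M\bar V\ge(1+\kappa)\bar V\ge\bar V+\kappa$ on $D$. Lemma 3.3(b) gives
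$$r\log T_{\epsilon'}\le G(\zeta_*)+\eta b+o(1).$$

For the lower bound, take $\psi=(1-\eta)s_{\zeta_*}$ and $D'=\{r|x|\le b-\eta\}$. The function $F$ is convex in $s$, and $F(u,0)<0$ for $u<b$. So $F(u,\psi(u))<0$ on $[\eta,b-\eta]$, and eventually $MV\le V$ for $\eta\le r|x|\le b-\eta$. For $r|x|\le\eta$ we have $MV\le Ce^{C\eta/r}$, with $C$ independent of $\eta$. Lemma 3.3(a) gives
$$r\log T_{\epsilon'}\ge(1-\eta)\int_0^{b-\eta}s_{\zeta_*}(u)\,du-C\eta-o(1).$$

**Case 3: $\zeta\to\infty$.** Here $a=\log\vartheta$ is positive and bounded, and $I\sim\lambda a^{-1}\log\zeta$. In particular $1/a=o(I)$. For $k=\lceil a^{-1}\log\zeta\rceil$ we have $\sigma_k^2\ge(\zeta^2-1)/(\vartheta^2-1)$. Since $R\sim b\zeta/a$, it follows that $R^2/\sigma_k^2=O(1/a)$. Then (A.4) gives $\log T_{\epsilon'}\le(1+o(1))I$.

For the lower bound, take $V(x)=(1+a|x|/L)^{(1-\eta)\lambda/a}$. We have
$$1+a|\vartheta x+z|/L\le\vartheta\,(1+a|x|/L)(1+a|z|/L),$$
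and therefore $V(\vartheta x+z)\le e^{(1-\eta)\lambda}e^{\lambda|z|/L}V(x)$. Choose $L$ large and $u_0\in(0,b)$ small, so that
$$\int e^{\lambda|z|/L}\phi(|z|-u)\,dz\le e^{\eta\lambda/2}\qquad(0\le u\le u_0).$$
By (A.3), eventually $MV\le V$ on $D'=\{r|x|\le u_0\}$. Lemma 3.3(a) gives
$$\log T_{\epsilon'}\ge(1-\eta)\lambda a^{-1}\log(1+u_0\zeta/L)-O(1)=(1-\eta-o(1))I.$$

This proves the first part of (A.2). For the second part, $1/r=O(I)$ in Cases 1 and 2. In Case 3, $\log(1/r)\le\log\zeta+1/a=O(I)$. $\square$

### A.3 Proof of Theorem 3.7

Take $n$ large, and set $\gamma=1/\log n$, $\epsilon'=\epsilon+\gamma$ and $t=n/\log^4n$. Place a grid of mesh $\exp(-\log^{3/2}n)$ in $\Theta$. For every pair of grid points with $T_{\epsilon'}\le t$, form the two functions $w_0,w_1$ in (3.1). Let $\mathcal W_n$ be the collection of all these functions, and define
$$\widehat C_n=\{\theta\in\Theta:S_n(\theta,w)\le\tfrac14\log^4n\ \text{ for all }w\in\mathcal W_n\}.$$
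This set is closed because $S_n$ is continuous in $\theta$. By Lemma 3.2, it misses the true value with probability at most $C\exp(2\log^{3/2}n-\frac1{16}\log^2n)$. This proves Part 1.

Suppose Part 2 fails along a subsequence. Then there are data for which $\widehat C_n$ contains $\theta_0<\theta_1$ with $I(\theta_0,\theta_1)<(1-\eta)\log n$. We may assume that their half-distance $r$ either tends to zero or stays bounded away from zero. By (A.2), $r\ge n^{-K}$ for some constant $K$.

Let $\theta_0'$ and $\theta_1'$ be the smallest and largest grid points in $[\theta_0,\theta_1]$. We claim that eventually $T_{\epsilon'}(\theta_0',\theta_1')\le t$. If $r$ stays away from zero, this hiding time is bounded, by Lemma 3.3(c) with $k=1$. If $r\to0$, note that the mesh is $o(r)$ and that $a(\cdot)$ is Lipschitz. Lemma 3.5 then gives $I(\theta_0',\theta_1')\sim I(\theta_0,\theta_1)$, and the claim follows from (A.2).

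Hence the functions $w_0,w_1$ of the grid pair belong to $\mathcal W_n$. Let $D$ be the set associated with that pair at level $\epsilon'$.

- For $x\in D$, we have $|x|=O(n^K)$ and $w_j\le1$. So $|P_{\theta_j}w_j(x)-P_{\theta_j'}w_j(x)|\le|\theta_j-\theta_j'|\,|x|\le1/n$.
- For $x\notin D$, $w_j(x,\cdot)$ is a constant times the indicator of the half-line of points nearer to $\theta_j'x$ than to $\theta_{1-j}'x$. Moving the mean from $\theta_j'x$ to $\theta_jx$ can only increase its probability.

By (3.2), $S_n(\theta_0,w_0)+S_n(\theta_1,w_1)\ge\log^4n-3$. This contradicts $\theta_0,\theta_1\in\widehat C_n$.

For the converse, $I$ is bounded when $r$ is bounded away from zero. So $I\ge(1+\eta)\log n$ forces $r\to0$. Theorem 3.6 gives $n/T_\epsilon\to0$, and Part 1 of Theorem 3.1 applies. $\square$

### A.4 Proof of Corollary 3.8

Work on the event $\theta\in\widehat C_n$. By Theorem 3.7, the diameter of $\widehat C_n$ tends to zero. As $r\to0$ and $\vartheta\to\theta$, Lemma 3.5 gives
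$$I\sim\frac{(1-\theta^2)b^2}{2r^2}\quad(|\theta|<1),\qquad I\sim\frac{\lambda\log(1/r)}{\log|\theta|}\quad(|\theta|>1).$$
Apply Theorem 3.7 to the two extreme points of $\widehat C_n$. Their half-distance bounds $|\widetilde\theta_n-\theta|$, which gives statements 1 and 3. For the pairs $\{1,1\pm2r\}$ we have $I\sim G(\pm1)/r$, which gives statement 2.

The optimality claims follow from the converse in Theorem 3.7, applied to $\{\theta-r_n,\theta+r_n\}$ or to $\{1,1\pm2r_n\}$. Indeed, if two parameter values at distance $2r_n$ are asymptotically indistinguishable, every estimator errs by at least $r_n$ at one of them with probability at least $1/2-o(1)$. $\square$

### A.5 Proof of Theorem 4.1

**Proof of Part 1.** From state $x$, let the outlier be $y(x)=-\operatorname{sign}(x)$ if $\theta\ge0$, and $y(x)=\operatorname{sign}(x)$ if $\theta<0$. An outlier followed by a clean step gives a Doeblin minorization of the two-step kernel. So the chain is uniformly ergodic. From $X_0=0$,
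$$E|X_i|\le(1-\epsilon)|\theta|\,E|X_{i-1}|+1.$$
Hence the stationary law has a finite first moment. Start the chain from this law.

The estimating function at $\theta+\delta$ is the average of
$$\Psi_i(\delta)=X_{i-1}\,\rho'\big(X_i-(\theta+\delta)X_{i-1}\big).$$
Clean steps contribute mean zero at $\delta=0$, so
$$E\Psi_1(0)=\epsilon\,E\big[X_0\,\rho'(y(X_0)-\theta X_0)\big].$$
This is nonzero, because the integrand has a constant sign and vanishes only at $X_0=0$.

Since $\rho'$ is bounded and continuous, dominated convergence gives $\delta_0>0$ with
$$E\sup_{|\delta|\le\delta_0}|\Psi_1(\delta)-\Psi_1(0)|<|E\Psi_1(0)|.$$
By the ergodic theorem, almost surely the estimating equation eventually has no root with $|\delta|\le\delta_0$. An interior minimizer is a root, so Part 1 follows.

**Proof of Part 2.** Realize the process with IID pairs $(B_i,\xi_i)$, each independent of the past. Here $B_i$ is Bernoulli$(\epsilon)$, $\xi_i$ is an independent standard normal variable, and $X_i=\theta X_{i-1}+\xi_i$ when $B_i=0$.

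Put $q=\lambda/\log|\theta|\le1$ and $\delta_n=(\log^4n/n)^{1/q}$. Fix $\delta$ with $\delta_n\le|\delta|\le\operatorname{diam}\Theta$, and write
$$\bar\delta=\min(|\delta|,1),\quad u_i=|\delta X_i|,\quad m_i=\min(u_i^2,1),\quad W_i=W(\delta X_i),\quad\Sigma=\sum_{i=0}^{n-1}m_i,$$
where $W(u)=|u|/(1+|u|)$. The constants $c,C,C_1$ depend only on $\alpha$. Each probabilistic statement in Steps 2–4 fails with probability $O(e^{-\log^2n})$, uniformly in $\delta$ and in the contamination.

*Step 1: a pathwise bound.* Let $Z_i=X_i-\theta X_{i-1}$. We claim that
$$\rho(Z_i)-\rho(Z_i-\delta X_{i-1})\le C_1(m_{i-1}+\bar\delta+W_i).$$
This is clear if $u_{i-1}\ge1$. Otherwise, Taylor's theorem bounds the left side by $u_{i-1}|\rho'(Z_i)|+Cm_{i-1}$. Since $|\theta|\ge1$,
$$u_{i-1}\le\min(1,u_i+|\delta Z_i|)\le2W_i+\bar\delta(1+|Z_i|).$$
The function $(1+|z|)|\rho'(z)|$ is bounded, which proves the claim.

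Thus the objective at $\theta+\delta$ exceeds the objective at $\theta$ by at least
$$H(\delta)=\sum_{i=1}^nY_i-C_1\sum_{i=1}^nB_i(m_{i-1}+\bar\delta+W_i),$$
where $Y_i=(1-B_i)\{\rho(\xi_i-\delta X_{i-1})-\rho(\xi_i)\}$.

*Step 2: large states cannot be avoided.* Let $k$ be the least positive integer with $|\delta||\theta|^{k-1}\ge1$. Then $k=O(\log n)$ and $(1-\epsilon)^k\ge\bar\delta^q/4$. Considering $k$ consecutive clean steps gives
$$P(u_{i+k}\ge1\mid\text{the past up to time }i)\ge(1-\epsilon)^k\Phi(-1)\ge\bar\delta^q/26.$$
In each residue class modulo $k$, the number of indices with $u_i\ge1$ therefore dominates a binomial variable. Its mean is of order $n\bar\delta^q/k\gg\log^2n$. By Chernoff's bound, and because $q\le1$,
$$\Sigma\ge n\bar\delta^q/60\ge\max(n\bar\delta,\log^4n)/60.\tag{A.6}$$

*Step 3: conditional means.* A Gaussian integral gives
$$E_{i-1}Y_i=\frac{1-\epsilon}{\sqrt{1+\alpha}}\Big(1-\exp\Big\{-\frac{\alpha u_{i-1}^2}{2(1+\alpha)}\Big\}\Big)\ge c\,m_{i-1}.$$
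The variable $Y_i'=B_i(m_{i-1}+\bar\delta)$ has conditional mean $\epsilon(m_{i-1}+\bar\delta)$.

Next put $Y_i''=W_{i-1}-(1-B_i)W_i$. The function $W(u)+u^2$ is convex and $0\le W\le1$, so $EW(x+\delta\xi_i)\ge W(x)-\bar\delta^2$ for every $x$. Since $|\theta|\ge1/(1-\epsilon)$, for $u\ge0$ we have
$$W(u)-(1-\epsilon)W(\theta u)\le\frac{\epsilon u^2}{(1+u)(1-\epsilon+u)}\le2\epsilon\min(u^2,1).$$
Hence $E_{i-1}Y_i''\le2\epsilon m_{i-1}+\bar\delta^2$.

*Step 4: concentration.* The variables $Y_i,Y_i',Y_i''$ are bounded by $2$ in absolute value. Their conditional second moments are $O(m_{i-1}+\bar\delta)$, with a constant that may depend on $\theta$.

For martingale differences $\chi_i$ with $|s\chi_i|\le1$, the inequality $e^x\le1+x+x^2$ shows that $\exp\{s\sum\chi_i-s^2\sum E_{i-1}\chi_i^2\}$ is a supermartingale. Take $s=\pm1/\log n$. Each of the three sums then differs from the sum of its conditional means by at most
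$$O\big((\Sigma+n\bar\delta)/\log n\big)+\log^3n=o(\Sigma),$$
where we used (A.6). It follows that $\sum Y_i\ge(c-o(1))\Sigma$ and $\sum Y_i'\le(61\epsilon+o(1))\Sigma$. By telescoping,
$$\sum_{i=1}^nB_iW_i=W_n-W_0+\sum_{i=1}^nY_i''\le(2\epsilon+o(1))\Sigma+n\bar\delta^2.$$
Chernoff's bound also gives $\sum B_iW_i\le\sum B_i\le2\epsilon n$. By (A.6),
$$\min(n\bar\delta^2,2\epsilon n)\le\sqrt{2\epsilon}\,n\bar\delta\le C\sqrt\epsilon\,\Sigma.$$
Combining these bounds,
$$H(\delta)\ge(c-C\sqrt\epsilon-o(1))\,\Sigma.$$
For $\epsilon\le\epsilon_0(\alpha)$ and large $n$, this is at least $1$.

*Step 5: uniformity in $\delta$.* As functions of $\log|\delta|$, the quantities $m_i$, $W_i$ and $\bar\delta$ are $2$-Lipschitz, whatever the value of $X_i$. Also, for every $x$,
$$|\delta x\,\rho'(\xi_i-\delta x)|\le C(1+|\xi_i|).$$
On the event $\max_i|\xi_i|\le n$, whose probability tends to one, $H$ is therefore $Cn^2$-Lipschitz in $\log|\delta|$ for each sign of $\delta$.

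Take a union bound over a grid of mesh $n^{-3}$ in $\log|\delta|$, which has $O(n^3\log n)$ points. With probability tending to one, $H(\delta)>0$ for all $\delta_n\le|\delta|\le\operatorname{diam}\Theta$. Hence $|\widehat\theta_n-\theta|\le\delta_n$. $\square$

## Appendix B: Proofs of the Lemmas

### B.1 Proof of Lemma 3.2

Put $s=\gamma^2/4$. Then $sw\le\gamma$, so $1-e^{-sw}\ge(1-\gamma/2)sw\ge0$. The conditional law of $X_i$ dominates $(1-\epsilon)P_\theta(X_{i-1},\cdot)$. Hence
$$\begin{aligned}E_{i-1}e^{-sw(X_{i-1},X_i)}&\le1-(1-\epsilon)(1-\tfrac\gamma2)\,sP_\theta w(X_{i-1})\\&\le\exp\{-s(1-\epsilon-\tfrac\gamma2)P_\theta w(X_{i-1})\}.\end{aligned}$$
So $Ee^{sS_n}\le1$, and Markov's inequality applies. $\square$

### B.2 Proof of Lemma 3.3

(a) Let $V(z)=1$, and let $\tau'\le\tau$ be the exit time from $D'$. On $D'$ we have $K_zV\le V+\kappa+1$. Therefore
$$v\,P_z(\tau'\le n)\le E_zV(X_{n\wedge\tau'})\le1+(\kappa+1)E_z\tau.$$
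If $E_z\tau<\infty$, let $n\to\infty$. Otherwise there is nothing to prove.

(b) For every $z$, we have $K_zV\ge MV\ge V+\kappa$ on $D$. So $v\ge E_zV(X_{n\wedge\tau})\ge\kappa E_z(n\wedge\tau)$ for all $n$.

(c) Extend $K_z$ by $P_j$ off $D$. The extended kernel dominates $(1-\epsilon)P_j$. Each block of $k$ steps therefore ends outside $D$ with conditional probability at least $(1-\epsilon)^kp$. $\square$

### B.3 Proof of Lemma 3.5

The function $s\mapsto\Lambda(u,s)+\zeta us$ is strictly convex and tends to infinity. At $s=0$ it equals $\log\{2(1-\epsilon)\Phi(u)\}$, which is negative for $u<b$ and zero at $u=b$. So its largest root is nonnegative, and it is positive for $u<b$. The function is negative on $(0,s_\zeta(u))$ and positive beyond $s_\zeta(u)$. Since it is jointly continuous, so is the root.

We have $\phi(z-u)\le\phi(|z|-u)\le\phi(z-u)+\phi(z+u)$. For $s\ge0$ this gives
$$s^2/2-\lambda\le\Lambda(u,s)\le s^2/2+su+\log2.\tag{B.1}$$

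Let $\zeta\to-\infty$. By (B.1), $s_\zeta(u)\le2|\zeta|u+\sqrt{2\lambda}$, and $s_\zeta(u)/|\zeta|\to2u$ for each $u>0$. Dominated convergence gives $G(\zeta)\sim b^2|\zeta|$.

Let $\zeta\to\infty$. By (B.1), $s_\zeta(u)\le\min\{\sqrt{2\lambda},\lambda/(\zeta u)\}$. Hence $G(\zeta)\le\zeta^{-1}(\lambda\log\zeta+O(1))$. Given $\eta>0$, choose $u_0\in(0,b)$ such that $\Lambda\le-(1-\eta)\lambda$ on $[0,u_0]^2$. For $\lambda/(\zeta u_0)\le u\le u_0$ we have $s_\zeta(u)\le u_0$, and so
$$s_\zeta(u)=-\frac{\Lambda(u,s_\zeta(u))}{\zeta u}\ge\frac{(1-\eta)\lambda}{\zeta u}.$$
Integrating over this range and letting $\eta\to0$ gives the matching lower bound. $\square$
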